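# The asymptotic zero-error rate of PPT-preserving codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Duan asked for the asymptotic zero-error quantum capacity assisted by PPT-preserving (PPTp) codes. Its counterpart for states, the exact PPT distillable entanglement, has also been open since 2016. We determine the latter for every bipartite state by a variational formula on a single copy of the system. We prove that $n$ copies achieve it up to $O(n^{-1/16})$, so it is computable. The formula also gives the zero-error capacity of every irreducibly covariant channel, and it extends to codes that are no-signalling (NS) as well. For an arbitrary channel we decide whether the zero-error capacity is positive, and show that it cannot be superactivated. Finally, we prove that NS∩PPTp codes can have a strictly smaller quantum capacity than both NS and PPTp codes, as suggested by Leung and Matthews.

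## I. Introduction

How many qubits can be sent perfectly through a noisy channel is a basic question of zero-error information theory. With PPTp codes [2], [3], the answer for a fixed number of uses is a semidefinite program (SDP). Wang and Duan [1] showed that it depends only on the non-commutative bipartite graph of the channel, and left the asymptotic rate open.

The same limit arises in exact entanglement distillation, where the one-shot rate is again an SDP [4]. For years the candidate for the asymptotic rate was the min-Rains bound [5]. Zhu and Wang [6] recently refuted it with a non-Hermitian witness and asked for the correct formula. The exact PPT entanglement *cost* is computable [7] and has a single-letter formula [8]. For exact distillation, to our knowledge, no convergent sequence of upper bounds was known. In the vanishing-error setting, Lami [9] gave a regularized formula, and converses based on complex analysis were developed in [9], [10].

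We first fix notation. Let $H=A\otimes B$ and $D=\dim H$. We write $X^\Gamma$ for the partial transpose on $B$, so that $\|X^\Gamma\|_1\le D\|X\|_1$. The operator norm is $\|\cdot\|$, and $\log$ has base two. For a channel $\mathcal N$ with unnormalized Choi matrix $J$, we identify its graph $K$ with the support of $J$, and let $P$ be the projection onto $K$.

Throughout, $\Omega$ is PPTp or NS∩PPTp. The best fidelity of an $\Omega$ code of size $k$ is [2]

$$
\begin{aligned}
F^\Omega(\mathcal N,k)=\max\ &\operatorname{Tr}JW\quad\text{s.t. } 0\le W\le\rho_A\otimes 1,\ \operatorname{Tr}\rho_A=1,\\
&\text{PPTp: } \pm W^\Gamma\le \rho_A\otimes 1/k,\qquad \text{NS: }\operatorname{Tr}_AW=1_B/k^2 .
\end{aligned}\tag{1}
$$

The fidelity is one exactly when $(\rho_A\otimes1-W)P=0$ [1]. The capacities at zero error and at vanishing error are $Q_0^\Omega(K)$ and $Q^\Omega(\mathcal N)$.

For any projection $P\ne0$ on $H$, define

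$$
\begin{aligned}
\kappa_n^\Omega(P)=\max\ k\quad&\text{s.t. } P^{\otimes n}\le T\le 1,\\
&\text{PPTp: }\|T^\Gamma\|\le 1/k,\qquad \text{NS: }\operatorname{Tr}T\le D^n/k^2 .
\end{aligned}\tag{2}
$$

This sequence is supermultiplicative, so

$$E_0^\Omega(P):=\lim_n\tfrac1n\log\kappa_n^\Omega(P)=\sup_n\tfrac1n\log\kappa_n^\Omega(P).$$

The number $E_0^{\rm PPTp}(P)$ is the exact PPT distillable entanglement of every state with support projection $P$ [4], [6].

In this paper we first give a single-copy formula and a convergence rate for $E_0^\Omega$, and hence for $Q_0^\Omega$ of covariant channels. We then characterize the channels with $Q_0^{\rm PPTp}>0$, with no symmetry assumption. Lastly, we separate $Q^{\rm NS\cap PPTp}$ from $Q^{\rm PPTp}$. We do not determine the value of $Q_0^{\rm PPTp}$ for general non-covariant channels.

## II. A single-copy formula for the zero-error rate

A test $T\ge0$ on $n$ copies defines the function $|\operatorname{Tr}TX^{\otimes n}|^{1/n}$ of one complex matrix $X$. The following definition keeps those properties of this function that do not mention $n$.

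**Definition 1.** A *gauge* is an upper semicontinuous function $f:\mathcal L(H)\to[0,\infty)$ such that

- **(G1)** $f(cX)=|c|f(X)$ for $c\in\mathbb C$, and $f(X^\dagger)=f(X)$;
- **(G2)** $\ln f(X)\le\frac1{2\pi}\int_0^{2\pi}\ln f(X+e^{it}Y)\,dt$ for all $X,Y$;
- **(G3)** $f(X)^2\le f(Y)f(Z)$ whenever $\begin{pmatrix}Y&X\\X^\dagger&Z\end{pmatrix}\ge0$.

Condition (G2) says that $\ln f$ is plurisubharmonic (psh). For $r\ge0$ put

$$g_r(X)=\min\{\|X\|_1,\ 2^{-r}\|X^\Gamma\|_1,\ 2^{-2r}D\|X\|\},$$

where the third term is present only for $\Omega=$ NS∩PPTp.

There is a largest gauge $f_r\le g_r$. To construct it, start from $g=g_r$ and repeatedly replace $g(X)$ by the smaller of

$$\inf_Y\ \exp\frac1{2\pi}\int_0^{2\pi}\ln g(X+e^{it}Y)\,dt\qquad\text{and}\qquad\inf_{Y,Z}\sqrt{g(Y)g(Z)}.\tag{3}$$

The second infimum runs over positive definite block matrices as in (G3). The first operation is the usual one for psh envelopes [15].

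The iterates decrease, are upper semicontinuous, satisfy (G1), and dominate every gauge below $g_r$. Their limit $f_r$ satisfies (G2) by monotone convergence. It satisfies (G3) for definite block matrices, and then for all by upper semicontinuity. Note that $f_r$ is nonincreasing in $r$ and does not depend on $P$.

**Theorem 2.** *For every projection $P\neq0$ on $A\otimes B$,*

$$E_0^\Omega(P)=\sup\{r\ge 0:\ f_r(X)\ge|\operatorname{Tr}X|\ \text{ for all }X\text{ with }PX=X\}.\tag{4}$$

*Moreover, there is a constant $C$, computable from $D$, such that for all $n\ge1$*

$$0\le E_0^\Omega(P)-\tfrac1n\log\kappa_n^\Omega(P)\le Cn^{-1/16}.\tag{5}$$

We need one standard fact. Let $\mathcal V=\mathcal L(H)$, with inner product $\langle v,u\rangle=\operatorname{Tr}v^\dagger u$, norm $|u|$, and uniform probability measure $du$ on the unit sphere. Put $d_n=\dim\operatorname{Sym}^n\mathcal V\le(n+1)^{D^2}$.

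Operators $\hat R$ on $\operatorname{Sym}^n\mathcal V$ correspond bijectively to polynomials $R(u,v)=\langle v^{\otimes n},\hat Ru^{\otimes n}\rangle$ of bidegree $(n,n)$ in $(u,\bar v)$. Since $\int|u\rangle\langle u|^{\otimes n}du=1/d_n$ on this space,

$$\|\hat R\|\le\|\hat R\|_2=d_n\|R\|_{L^2(du\,dv)}.\tag{6}$$

A permutation-invariant operator $T$ on $H^{\otimes n}$ acts on $\operatorname{Sym}^n\mathcal V$ by left multiplication, with polynomial $\operatorname{Tr}T(uv^\dagger)^{\otimes n}$. By Schur–Weyl duality, this is a $*$-isomorphism onto the operators that commute with all maps $u\mapsto uU$, $U$ unitary on $H$. Hence, as in the post-selection technique [16],

$$\|T\|\le d_n\max_{\|X\|_1\le1}|\operatorname{Tr}TX^{\otimes n}|.\tag{7}$$

**Proof of Theorem 2.** On one hand, let $T$ be feasible in (2) with $k=2^{nr}$, and put $f(X)=|\operatorname{Tr}TX^{\otimes n}|^{1/n}$. Conditions (G1) and (G2) are clear. In (G3) we can write $X=ab^\dagger$, $Y=aa^\dagger$ and $Z=bb^\dagger$, so it follows from $T\ge0$ and the Cauchy–Schwarz inequality.

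Hölder's inequality gives $f\le g_r$, hence $f\le f_r$. Since $TP^{\otimes n}=P^{\otimes n}$, we have $f(X)=|\operatorname{Tr}X|$ when $PX=X$. So $r$ belongs to the set in (4).

On the other hand, let $r$ belong to that set. Taking $X=P/\operatorname{Tr}P$ gives $2^r\le D$. Apply Lemma 4 below to $f_r$, obtaining $T$ and $\delta=O(n^{-1/16})$. If $\|X\|_1=1$, then $\|X^\Gamma\|_1\ge1/D$, and so

$$|\operatorname{Tr}TX^{\otimes n}|^{1/n}\le2^{-r}(\|X^\Gamma\|_1+D\delta)+\delta\le(1+2D^2\delta)\,2^{-r}\|X^\Gamma\|_1 .$$

By homogeneity and (7) applied to $T^\Gamma$,

$$\|T^\Gamma\|\le d_n(1+2D^2\delta)^n2^{-nr}.$$

In the NS case, the choice $X=1/D$ also gives

$$(\operatorname{Tr}T/D^n)^{1/n}\le2^{-2r}(1+D\delta)+\delta\le(1+2D^2\delta)2^{-2r}.$$

Therefore $\kappa_n^\Omega(P)\ge2^{nr}/[d_n(1+2D^2\delta)^n]$, which proves (4) and (5). ∎

**Remark.** In (2) we may take $T$ permutation invariant. For fixed $D$, Schur–Weyl duality then reduces the program to size polynomial in $n$. By (5) and bisection over $k$, the rate $E_0^\Omega(P)$ is determined to accuracy $\delta$ by SDPs of size polynomial in $1/\delta$. The degree of this polynomial is large and has not been optimized.

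Call $K$ *covariant* if $P$ commutes with $U_g\otimes V_g$, where $U$ and $V$ are projective unitary representations of a compact group and $U$ is irreducible. Call it *doubly covariant* if $V$ is irreducible too. All Pauli, Weyl and Werner–Holevo channels have doubly covariant graphs.

**Corollary 3.** *If $K$ is covariant, then $Q_0^{\rm PPTp}(K)=E_0^{\rm PPTp}(P)$. If $K$ is doubly covariant, the same holds for NS∩PPTp codes. These capacities are therefore given by (4) and are computable.*

**Proof.** Average a zero-error code over the group, independently on each channel use. Its input becomes maximally mixed, and $T=(\dim A)^nW$ is feasible in (2). For PPTp codes this substitution can be reversed.

For the NS converse, let $T$ be feasible in (2) with $k\ge4$. After averaging, $\operatorname{Tr}_AT$ is a multiple of the identity. Put $k'=\lfloor k/2\rfloor$, and choose $0\le\lambda\le k'^{-2}$ so that $T'=(1-\lambda)T+\lambda1$ has trace $D^n/k'^2$. Then $\|T'^\Gamma\|\le1/k+k'^{-2}\le1/k'$. So $T'$ gives a zero-error NS∩PPTp code of size $k'$, and the factor two does not affect the rate. ∎

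## III. From gauges to zero-error codes

The main step is to show that (G1)–(G3) are asymptotically the only restrictions on a test.

**Lemma 4.** *Let $f\le\|\cdot\|_1$ be a gauge with $f(X)\ge|\operatorname{Tr}X|$ whenever $PX=X$. For every $n$ there is a permutation-invariant $T$ with $P^{\otimes n}\le T\le1$ and*

$$|\operatorname{Tr}TX^{\otimes n}|^{1/n}\le\delta+\sup_{\|X'-X\|_1\le\delta}f(X')\qquad(\|X\|_1=1).$$

*Here $\delta=Cn^{-1/16}$, and $C$ is computable from $D$.*

That a global Cauchy–Schwarz inequality leads to positivity is an idea of Catlin and D'Angelo [11], who treated high powers of a fixed Hermitian polynomial. Bergweiler and Eremenko [12] characterized the limiting potentials of one-variable polynomials with positive coefficients. Here the test must also equal the identity on $K^{\otimes n}$ and stay below the identity, both exactly. We use peak functions in the manner of Tian [13], together with the following result.

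**Hörmander–Demailly estimate** [14]. *Let $\omega$ be a Kähler form with nonnegative Ricci curvature on a projective manifold. Let $e^{-\Xi}$ be a possibly singular Hermitian metric on a holomorphic line bundle, with $i\partial\bar\partial\Xi\ge\omega$. If $\alpha$ is a $\bar\partial$-closed $(0,1)$-form with values in the bundle and $\int|\alpha|^2e^{-\Xi}<\infty$, then $\bar\partial S=\alpha$ has a solution with $\int|S|^2e^{-\Xi}\le\int|\alpha|^2e^{-\Xi}$.*

**Proof of Lemma 4.** Below, $C$ denotes constants computable from $D$. If $P=1$ or $n\le C$, we can take $T=1$. So assume that $P\ne1$ and $n$ is large. Set

$$\epsilon=n^{-1/16},\qquad\eta=\epsilon^7,\qquad t=e^{-n\epsilon^4}.$$

A quantity is *negligible* if it is at most $n^Ce^{-n^{1/16}/16}$. Also set

$$\mathcal K=\{u\in\mathcal V:Pu=u\},\qquad\tau(u)=\frac{|u-Pu|}{|u|},\qquad\Theta(u,v)=\ln(|u||v|).$$

A *kernel* is a function of nonzero $u,v\in\mathcal V$ with $R(au,bv)=a^n\bar b^nR(u,v)$. Equivalently, it is a section of $\mathcal O(n,n)$ over $\mathbb P(\mathcal V)\times\overline{\mathbb P(\mathcal V)}$. The holomorphic kernels are the polynomials in (6). We will build a smooth kernel with the required properties and then correct it to a holomorphic one.

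**Step 1: regularizing the gauge.** Call a function $\Phi(u,v)$ *admissible* if

- it is symmetric, and psh in $(u,\bar v)$;
- $\Phi-\Theta$ is nonpositive and depends only on the lines through $u$ and $v$;
- $2\Phi(u,v)\le\Phi(u,u)+\Phi(v,v)$.

By (G1)–(G3), $\Phi_0(u,v)=\ln f(uv^\dagger)$ is admissible.

Let $g,g'$ range over the unitary group of $\mathcal V$, and write $|g|=\|g-1\|$. Any unit vector $u$ can be moved to any other $u'$ by a special unitary in a plane containing both, and this has $|g|=|u-u'|$. Choose a smooth probability density $\gamma$, supported in $|g|\le\epsilon$, whose derivatives of order $j\le3$ have $L^1$ norm at most $C\epsilon^{-j}$. Define

$$
\begin{aligned}
\Phi_1(u,v)&=\max_{g,g'}\big[\Phi_0(gu,g'v)-\epsilon^{-2}(|g|+|g'|)\big],\\
\Phi_2(u,v)&=\max_{|g|\le3\epsilon}\Phi_1(gu,gv),\\
\Phi(u,v)&=\int\Phi_2(gu,gv)\gamma(g)\,dg,\\
\Psi&=(1-\epsilon)\Phi+\epsilon\Theta,\qquad\varphi(u)=\Psi(u,u).
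\end{aligned}
$$

All four functions of $(u,v)$ are admissible. For the last condition on $\Phi_1$, note that $\Phi_0(gu,gu)-2\epsilon^{-2}|g|\le\Phi_1(u,u)$.

On unit vectors they are $\epsilon^{-2}$-Lipschitz in each variable. They take values in $[-4\epsilon^{-2},0]$ there, because $\Phi_0(w,w)=0$ for unit $w\in\mathcal K$. For unit $u,v$ we record three further properties.

**(a)** $e^{\Phi(u,v)}\le\epsilon+\sup\{f(X'):\|X'-uv^\dagger\|_1\le9\epsilon\}$.

Indeed, terms of $\Phi_1$ with $|g|+|g'|>\epsilon$ are at most $-1/\epsilon\le\ln\epsilon$. In all other terms, $u$ and $v$ have moved by at most $9\epsilon$ in total.

**(b)** If $\min(\tau(u),\tau(v))\le\epsilon$, then $\Phi(u,v)\ge\ln|\langle v,u\rangle|$. In particular, $\varphi(u)=0$ when $\tau(u)\le\epsilon$.

Indeed, suppose $\tau(u)\le\epsilon$, and choose $g_0$ with $|g_0|\le2\epsilon$ and $g_0u\in\mathcal K$. For $|g|\le\epsilon$ we have $|g_0g^{-1}|\le3\epsilon$. The hypothesis on $f$ then gives $\Phi_2(gu,gv)\ge\Phi_0(g_0u,g_0v)\ge\ln|\langle v,u\rangle|$.

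**(c)** The function $u\mapsto\Phi(u,u)$ is smooth, with derivatives up to order three bounded by $C\epsilon^{-5}$ near the sphere. For Hermitian $\Lambda$ of norm one, $\partial_x^2\Phi(e^{ix\Lambda}u,e^{ix\Lambda}v)$ is $C\epsilon^{-5}$-Lipschitz in $(x,u,v)$.

Both statements follow by differentiating $\gamma$ in $\Phi(g_0u,g_0v)=\int\Phi_2(gu,gv)\gamma(gg_0^{-1})\,dg$.

Positivity will be tested on homogeneous polynomials $p$ of degree $n$, always normalized by $\max|p|e^{-n\varphi/2}=1$. For a kernel $R$ put

$$R[p]=\iint\overline{p(u)}R(u,v)p(v)\,e^{-n\varphi(u)-n\varphi(v)}du\,dv,\qquad\|R\|_\Psi=\|Re^{-n\Psi}\|_{L^2}.$$

Since $2\Psi(u,v)\le\varphi(u)+\varphi(v)$,

$$|R[p]|\le\|R\|_\Psi.\tag{8}$$

If $R$ is holomorphic and $R[p]\ge0$ for all $p$, then $\hat R\ge0$. To see this, expand $R$ in a basis of polynomials that is orthonormal for $e^{-n\varphi}du$.

**Step 2: local positive kernels.** Fix a unit vector $w$, and use $z\in w^\perp$ as the coordinate of the line through $w+z$. The function $\Phi(u,u)=\sup_v[2\Phi(u,v)-\Phi(v,v)]$ is psh. Hence the second-order Taylor polynomial of $(1-\epsilon)\Phi(w+z,w+z)$ is $\phi(z,z)$, where

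$$\phi(z,z')=q(z)+\overline{q(z')}+L(z,z').$$

Here $q$ is a holomorphic polynomial with $q(0)=\varphi(w)/2$, and $L$ is a positive semidefinite Hermitian form, linear in $z$. We claim that for $s=|z|+|z'|\le2\eta$,

$$\Delta(z,z'):=(1-\epsilon)\Phi(w+z,w+z')-\operatorname{Re}\phi(z,z')\ge-C\epsilon^{-5}s^3.\tag{9}$$

For $z=z'$ this is Taylor's theorem. Otherwise, the two lines are spanned by $e^{\mp y_0\Lambda}c$ for some $0<y_0\le Cs$. Here $c$ spans their midpoint, $c$ and $c'$ are orthonormal, and $\Lambda=|c\rangle\langle c'|+|c'\rangle\langle c|$. Let $\theta(x,y)$ be the value of $\Delta$ at the lines through

$$e^{ix\Lambda}e^{-y\Lambda}c\qquad\text{and}\qquad e^{ix\Lambda}e^{y\Lambda}c.$$

The first vector is holomorphic in $x+iy$ and the second is antiholomorphic, so $\theta$ is subharmonic. By symmetry, $\theta$ is even in $y$.

On $y=0$, the function $\theta$ is the Taylor remainder along a smooth curve that starts within $Cs$ of the line through $w$. Thus $|\theta(0,0)|\le C\epsilon^{-5}s^3$ and $|\theta_{xx}(0,0)|\le C\epsilon^{-5}s$.

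Now $\Delta$ differs from $(1-\epsilon)(\Phi-\Theta)$ by a smooth function whose derivatives up to order three are at most $C\epsilon^{-5}$. So (c) gives $|\theta_{xx}|\le C\epsilon^{-5}s$ for $|x|,|y|\le2y_0$. By subharmonicity, $\theta_{yy}\ge-C\epsilon^{-5}s$ there as a distribution. As $\theta$ is continuous, $y\mapsto\theta(0,y)+C\epsilon^{-5}sy^2$ is convex. Being even, it is smallest at $y=0$. This proves (9).

Since $\epsilon^{-5}s\le2\epsilon^2$, adding $\epsilon\Theta$ to (9) yields

$$\Psi(w+z,w+z')\ge\operatorname{Re}\phi(z,z')+\tfrac\epsilon4(|z|^2+|z'|^2).$$

Let $\xi$ be a smooth radial cutoff, equal to one for $|z|\le\eta/2$ and zero for $|z|\ge\eta$, with gradient at most $C/\eta$. Define a kernel by

$$G_w(w+z,w+z')=\xi(z)\xi(z')e^{n\phi(z,z')}.$$

Then $|G_w|\le e^{n\Psi}$. Moreover, $|\bar\partial G_w|e^{-n\Psi}\le C\eta^{-1}e^{-n\epsilon\eta^2/16}$, which is negligible.

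**Step 3: $G_w$ detects polynomials that peak at $w$.** We show that $G_w[p]\ge0$ for all $p$, and that

$$G_w[p]\ge n^{-C}\qquad\text{if }\ |p(w)|e^{-n\varphi(w)/2}\ge\tfrac12.\tag{10}$$

Write $\varphi(w+z)=2\operatorname{Re}q+\lambda+\beta$, where $\lambda(z)=L(z,z)+\epsilon|z|^2$. For $|z|\le\eta$ we have $|\beta|\le C\epsilon^{-5}|z|^3\le\lambda/2$. The holomorphic function $h(z)=p(w+z)e^{-nq(z)}$ satisfies $|h|\le e^{n(\lambda+\beta)/2}$.

Let $d\mu$ be the measure $du$ in the chart. It is radial, and comparable to $dz$ on $|z|\le\eta$. Because $e^{nL}-1$ is positive semidefinite,

$$G_w[p]\ge|I|^2,\qquad I=\int\bar h\,e^{-n(\lambda+\beta)}\xi\,d\mu .$$

Put $V=\int_{w^\perp}e^{-n\lambda}dz\ge n^{-C}$. If $\beta$ is deleted from $I$, circular symmetry gives the value $\overline{h(0)}\int e^{-n\lambda}\xi\,d\mu$. This has modulus at least $V/C$, since $|h(0)|\ge1/2$ and $\xi=1$ on $\{n\lambda\le1\}$.

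To bound the effect of deleting $\beta$, use $|z|^2\le\lambda/\epsilon$ and $n^{-1/2}=\epsilon^8$. The change is at most

$$C\int_{|z|\le\eta}n|\beta|e^{-n\lambda/4}dz\le C\epsilon^{3/2}\int(n\lambda)^{3/2}e^{-n\lambda/4}dz\le C\epsilon^{3/2}V .$$

This proves (10).

**Step 4: the kernel near the support.** Let $\Sigma=(1+P)/2$ act on $\mathcal V$ by left multiplication. Put $m=\lfloor\epsilon n\rfloor$ and

$$M(u,v)=\langle v,u\rangle^{n-m}\langle v,\Sigma u\rangle^m.$$

For unit vectors, $|\Sigma u|^2=1-\frac34\tau(u)^2$. Hence

$$|M(u,v)|\le|\langle v,\Sigma u\rangle|^m\le e^{-n\epsilon\max(\tau(u),\tau(v))^2/4}.\tag{11}$$

By (b), the same bound holds for $|M|e^{-n\Psi}$ wherever $\min(\tau(u),\tau(v))\le\epsilon$.

Let $\chi(u)$ be a smooth cutoff, equal to one for $\tau(u)\le\epsilon/2$ and zero for $\tau(u)\ge\epsilon$, with gradient at most $C/\epsilon$. Define

$$M_0=[\chi(u)+\chi(v)-\chi(u)\chi(v)]M,\qquad M_1=\chi(u)\chi(v)M,$$

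$$N=M_0+t\int_{\tau(w)\ge2\eta}G_w\,dw.$$

Both $\bar\partial M_0$ and $M_0-M_1$ are supported where $\min(\tau(u),\tau(v))\le\epsilon$ and $\max(\tau(u),\tau(v))\ge\epsilon/2$. The ratio $e^{-n\epsilon^3/16}/t$ is negligible. Together with Step 2, this shows that

$$\|N\|_\Psi\le2,\qquad t^{-1}\|\bar\partial N\|_\Psi\ \text{ and }\ t^{-1}\|M_0-M_1\|_\Psi\ \text{ are negligible.}\tag{12}$$

Where $\min(\tau(u),\tau(v))<\eta/2$, we have $N=M$ and so $\bar\partial N=0$.

**Step 5: the holomorphic correction.** Apply the Hörmander–Demailly estimate with the product Fubini–Study form $\omega=2i\partial\bar\partial\Theta$ and

$$\Xi=2n\Psi+2D^2\ln(\tau(u)\tau(v)).$$

This is allowed because $i\partial\bar\partial\Xi\ge(n\epsilon-D^2)\omega$. On the support of $\bar\partial N$, the factor $(\tau(u)\tau(v))^{-2D^2}$ is at most $n^C$, and it is at least one everywhere. We obtain a kernel $S$ such that

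$$R=N-S\ \text{ is holomorphic},\qquad t^{-1}\|S\|_\Psi\ \text{ is negligible}.\tag{13}$$

The kernel $S=N-R$ is continuous, and $e^{-\Xi}$ is not integrable near any point with $\tau(u)\tau(v)=0$. So $S$ vanishes at all such points. Since $N$ is Hermitian, we may replace $S$ by its Hermitian part.

Now $\hat R$ is Hermitian, and $R(u,v)=\langle v,u\rangle^n$ for $u\in\mathcal K$. Thus $\hat R$ fixes $\operatorname{Sym}^n\mathcal K$ pointwise and preserves its orthogonal complement.

**Step 6: $\hat R\le1$.** On unit vectors, $|N-M|\le2t$, by (11) and $|G_w|\le1$. Also $\|S\|_{L^2}\le\|S\|_\Psi\le t$. By (6), $\|\hat R-\hat M\|\le3td_n$.

The operator $\hat M$ is the compression of $\Sigma^{\otimes m}\otimes1$ to the symmetric subspace. It is at most the compression of $\Sigma\otimes1$, which is $1-\frac1{2n}\sum_i(1-P)_i$. So on the complement of $\operatorname{Sym}^n\mathcal K$,

$$\hat R\le1-\tfrac1{2n}+3td_n\le1.$$

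**Step 7: $\hat R\ge0$.** By (8), (12) and (13),

$$R[p]\ge M_1[p]+t\int_{\tau(w)\ge2\eta}G_w[p]\,dw-t\cdot(\text{negligible}).$$

The first two terms are nonnegative, so it suffices to show that one of them is at least $tn^{-C}$. Let $w_0$ be a unit vector with $|p(w_0)|e^{-n\varphi(w_0)/2}=1$.

*Suppose $\tau(w_0)\ge3\eta$.* On the ball of radius $n^{-2}$ about $w_0$, the function $n\varphi$ varies by at most $C\epsilon^{-2}/n$. So $|p|\le2|p(w_0)|$ there. By Cauchy's estimate, the hypothesis of (10) holds for all unit $w$ within $n^{-3}$ of $w_0$. These $w$ have $\tau(w)\ge2\eta$ and total measure at least $n^{-C}$. Hence the second term is at least $tn^{-C}$.

*Suppose $\tau(w_0)<3\eta$.* Since $\langle w_0,\Sigma^{-1}w_0\rangle=1+\tau(w_0)^2$, we have $\Sigma\ge|w_0\rangle\langle w_0|/(1+9\eta^2)$. By (b), $\varphi=0$ on unit vectors in the support of $\chi$. So $|p|\le1$ there, $|p(w_0)|=1$, and

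$$M_1[p]\ge e^{-9n\epsilon^{15}}\Big|\int\chi(u)\overline{p(u)}\langle w_0,u\rangle^ndu\Big|^2 .$$

On the cap $|\langle w_0,u\rangle|^2\ge1-\epsilon^2/16$ we have $\chi=1$. There, averaging over the phase of the component orthogonal to $w_0$ replaces $p(u)$ by $p(w_0)\langle w_0,u\rangle^n$. Off the cap, $|\langle w_0,u\rangle|^n\le e^{-n\epsilon^2/32}$. The integral therefore has modulus at least $1/d_n-2e^{-n\epsilon^2/32}$. Hence the first term is at least $tn^{-C}$.

**Step 8: the test.** We have $\|R\|_\Psi\le3$. The mean value inequality on balls of radius $n^{-2}$, on which $n\Psi$ varies by at most $C$, gives $|R|\le n^Ce^{n\Psi}$.

Average $\hat R$ over the maps $u\mapsto uU$, which preserve $\mathcal K$. The result corresponds to a permutation-invariant $T$, and Steps 5–7 give $P^{\otimes n}\le T\le1$.

If $\|X\|_1=1$, write $X=uv^\dagger$ with $|u|=|v|=1$. Then $\operatorname{Tr}TX^{\otimes n}=\int R(uU,vU)\,dU$, and (a) gives

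$$|\operatorname{Tr}TX^{\otimes n}|^{1/n}\le n^{C/n}\Big(\epsilon+\sup_{\|X'-X\|_1\le9\epsilon}f(X')\Big)^{1-\epsilon}.$$

The lemma follows from $a^{1-\epsilon}\le a+\epsilon$, $n^{C/n}\le1+C\epsilon$ and $f\le\|\cdot\|_1$. ∎

## IV. Positive zero-error capacity and the non-commutative bipartite graph

We now consider arbitrary channels. An *obstruction* for $K\subseteq A\otimes B$ is a nonzero $Y\ge0$ such that the range of $Y^\Gamma$ lies in $K$. The operator $Y^\Gamma$ need not be positive. For a projection $\Pi$ on $A$, let $K_\Pi=(\Pi\otimes1)K$, regarded as a subspace of $\Pi A\otimes B$.

Consider the following procedure, which is analogous to facial reduction [17]. If $K$ has an obstruction $Y$, replace $K$ by $K_\Pi$, where $\Pi$ projects onto $\ker\operatorname{Tr}_BY$, and repeat. It stops after at most $\dim A$ semidefinite feasibility problems.

**Theorem 5.** *For every channel, the following are equivalent:*

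1. *$Q_0^{\rm PPTp}(K)>0$;*
2. *the procedure stops with a nonzero input space;*
3. *some $K_\Pi$ with $\Pi\ne0$ has no obstruction.*

*Furthermore, if $Q_0^{\rm PPTp}$ vanishes on $K_1$ and on $K_2$, then it vanishes on $K_1\otimes K_2$.*

**Proof.** Clearly 2 implies 3.

Assume 3. Work on $\Pi A\otimes B$, and let $P$ project onto $K_\Pi$. The real subspace $\{(PZP)^\Gamma:Z=Z^\dagger\}$ contains no nonzero positive operator, so its orthogonal complement contains a positive definite one. Thus there is a Hermitian $h$ with $PhP=0$ and $h^\Gamma\ge2$.

Put $\ell=(1+P)h(1-P)/2$, so that $\ell P=0$ and $\ell+\ell^\dagger=h$. On $n$ copies let $L=\sum_i\ell_i$. The Hermitian part of $L^\Gamma$ is at least $n$, so $(L^\Gamma)^\dagger L^\Gamma\ge n^2$. Therefore

$$(L^\dagger L)^\Gamma=(L^\Gamma)^\dagger L^\Gamma+\sum_i\big[(\ell^\dagger\ell)^\Gamma-(\ell^\Gamma)^\dagger\ell^\Gamma\big]_i\ge n^2-O(n).$$

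Fix $n$ for which this is positive definite. For small $t>0$, the operator $T=1-tL^\dagger L$ satisfies $P^{\otimes n}\le T\le1$ and $\|T^\Gamma\|<1$. Its tensor powers give zero-error codes of positive rate, with $\rho$ maximally mixed on the tensor powers of $\Pi A$. So 3 implies 1.

Finally, suppose that the procedure ends with the zero space. A *signed code* of size $k$ for a subspace $K'$ consists of a nonzero $\rho\ge0$ and a Hermitian $W$ with

$$(\rho\otimes1-W)K'=0,\qquad\pm W^\Gamma\le\rho\otimes1/k.$$

Every zero-error PPTp code is a signed code. We claim that a signed code for $K\otimes K'$ yields one of the same size for $K'$.

Let $Y$ be the first obstruction in the procedure, and put

$$\rho'=\operatorname{Tr}_A[\rho(\operatorname{Tr}_BY\otimes1)],\qquad W'=\operatorname{Tr}_{AB}[W(Y^\Gamma\otimes1)].$$

The range condition on $Y^\Gamma$ gives $(\rho'\otimes1-W')K'=0$. Positivity of $Y$ gives $\pm W'^\Gamma\le\rho'\otimes1/k$. So the claim holds if $\rho'\ne0$.

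If $\rho'=0$, then the $A$ part of $\rho$ is supported on $\ker\operatorname{Tr}_BY$. The PPT constraint forces the same for $W$. Hence $(\rho,W)$ is a signed code for $K_\Pi\otimes K'$, and we pass to the next obstruction. As $\rho\neq0$, this cannot continue until the input space is zero. The claim follows.

Removing factors one at a time, a signed code for any tensor product of such graphs yields one for $K'=\mathbb C$. There $W=\rho$, so $k\le1$. This proves that 1 implies 2, and also the last statement. ∎

## V. Comparison with other bounds

The two known SDP bounds on $E_0^{\rm PPTp}$ appear at the start of the iteration (3). Using only $f_r\le g_r$ in (4) gives

$$E_0^{\rm PPTp}(P)\le\log\min\{\|X^\Gamma\|_1:PX=X,\ \operatorname{Tr}X=1\},$$

which is the bound of Zhu and Wang [6]. Next, let $\sigma\ge0$ with $\|\sigma^\Gamma\|_1\le1$. For $r$ as in (4), one use of (G3) gives

$$(\operatorname{Tr}P\sigma)^2\le f_r(P\sigma)^2\le f_r(P\sigma P)f_r(\sigma)\le2^{-r}\operatorname{Tr}P\sigma.$$

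So $r\le-\log\operatorname{Tr}P\sigma$, which is the min-Rains bound [5].

Condition (G2) lets the NS and PPTp constraints interact, even at nonzero error. Consider the Werner–Holevo channel $\mathcal W_3(\rho)=\frac12(1\operatorname{Tr}\rho-\rho^T)$. From [1], [2],

$$Q_0^{\rm PPTp}(\mathcal W_3)=Q^{\rm PPTp}(\mathcal W_3)=\log\tfrac53\approx0.737,\qquad Q^{\rm NS}(\mathcal W_3)=\tfrac12\log3\approx0.792.$$

Numerics for up to 120 uses led Leung and Matthews to suggest that imposing both constraints lowers the asymptotic rate. We prove this by a harmonic measure argument, a technique used for PPT distillation in [9], [10].

**Theorem 6.** *For all $n$ and $k$,*

$$F^{\rm NS\cap PPTp}(\mathcal W_3^{\otimes n},k)^2\le(7-8/\pi)^n/k^3.$$

*Consequently,*

$$Q^{\rm NS\cap PPTp}(\mathcal W_3)\le\tfrac13\log(7-8/\pi)<0.719<\log\tfrac53,$$

*and the fidelity decays exponentially at every rate above this bound.*

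**Proof.** Let $\rho_-$ and $\rho_+$ be the normalized antisymmetric and symmetric projections on $\mathbb C^3\otimes\mathbb C^3$. After averaging over $U\otimes U$ on each use, a code is a test $T\ge0$ with $\|T^\Gamma\|\le1/k$ and $\operatorname{Tr}T=9^n/k^2$. Its fidelity is $p(0)$, where

$$p(\zeta)=\operatorname{Tr}T(\rho_--2\zeta\rho_+)^{\otimes n}.$$

For $|\zeta|\le1$ we have $\|\rho_--2\zeta\rho_+\|=1/3$. The partial transpose of this matrix has the eigenvalue $-(1+2\zeta)/3$ once and $(1-\zeta)/6$ eight times. Therefore

$$|p(\zeta)|\le\frac{3^n}{k^2}\quad(|\zeta|\le1),\qquad|p(\zeta)|\le\frac1k\Big(\frac{5-2\zeta}3\Big)^n\quad(0\le\zeta\le1).$$

Remove the slit $[3-2\sqrt2,1)$ from the unit disc, and let $\nu$ be the harmonic measure of this domain at $0$. The map $4\zeta/(1+\zeta)^2$ sends the domain conformally onto $\mathbb C\setminus[\frac12,\infty)$. So under $\nu$,

$$\zeta+\zeta^{-1}+2=8\cos^2\vartheta,\qquad\vartheta\text{ uniform on }[0,\pi/2].$$

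The slit corresponds to $\vartheta\le\pi/4$ and has measure $1/2$. The circle contributes

$$\frac2\pi\int_{\pi/4}^{\pi/2}(4\cos^2\vartheta-1)\,d\vartheta=\frac12-\frac2\pi$$

to the integral $\int\operatorname{Re}\zeta\,d\nu=0$. Hence the conditional mean of $\zeta$ on the slit is $4/\pi-1$. Subharmonicity of $\ln|p|$ and Jensen's inequality now give

$$\ln p(0)\le\frac12\ln\frac{3^n}{k^2}+\frac12\ln\frac{(7-8/\pi)^n}{3^nk},$$

which is the claim. ∎

No bound that holds for all PPTp codes can detect this gap. In particular, the bound $Q_\Gamma$ of [1] cannot.

## VI. Conclusions

The exact PPT distillable entanglement of every state is determined by one family of functions $f_r$ on a single copy of the matrix space, and it is approached at a polynomial rate. The same holds for the PPTp assisted zero-error capacity of covariant channels, and for the NS∩PPTp assisted one of doubly covariant channels. For every channel, finitely many SDPs decide whether the PPTp assisted zero-error capacity is positive. Adding the NS constraint can strictly reduce the PPTp assisted quantum capacity.

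The value of $Q_0^{\rm PPTp}(K)$ for non-covariant channels remains open. An optimal input may then be correlated across channel uses, whereas Lemma 4 treats product inputs. Formula (4) is not a closed form, and it would be interesting to know when the iteration (3) stops after finitely many steps.
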